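# Tight Bounds for Qualitative Planning under Assumptions with Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that optimizes the worst case can be steered by assumptions that rule out some behaviors of nature. Friedman and Koller showed that when both the agent and nature have perfect information, some assumption supports the plan of maximum expected utility. We extend their theorem to agents with perfect recall whose information sets have at most $k$ nodes. We keep their hypothesis on nature and take utilities to be nonnegative. We show that some assumption supports a plan with at least $1/k$ of the maximum expected utility, and that this factor is tight for every $k$. The best supported plan can be computed in quadratic time for fixed $k$. For unbounded $k$, it is NP-hard to approximate within $k-k^\delta$, for any fixed $0<\delta<1$. Finally, we consider agents who replan and break ties adversarially. The tight loss factor is again $k$ if assumptions can be revised at any time. If they are revised only when refuted, it is $\Theta(k\sqrt{\log N})$ for $k\ge2$ and large trees with $N$ nodes.

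## 1 Introduction

A qualitative planner judges each plan by its worst possible outcome. Its designer can temper this caution by telling it to disregard certain outcomes. Friedman and Koller [FK94] proposed to evaluate such *assumptions* by the expected utility of the resulting plan. An assumption *supports* a plan if the plan is worst-case optimal once the assumption is made. Their main existence result [FK94, Theorem 3.2] says that in a game tree with perfect information, the plan of maximum expected utility is supported. In these domains, nothing is lost by planning qualitatively.

Matters change when the agent cannot observe the state. Consider a rover that cannot tell firm ground from soft ground. If it allows for both, it may refuse to move. If it assumes that the ground is firm, it drives at full speed, and it does so on soft ground as well. The moderate speed that is best on average may be chosen under no assumption at all. A long plan contains many decisions of this kind, so one might expect the losses to compound.

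We show that they do not. Suppose that the agent has perfect recall, nature has perfect information, and utilities are nonnegative. If the agent never confuses more than $k$ nodes, then a single assumption recovers $1/k$ of the optimum, whatever the size and depth of the tree. This follows from a statement that does not mention probabilities: for every plan there are at most $k$ supported plans such that, against each behavior of nature, one of them does at least as well. The case $k=1$ is the theorem of Friedman and Koller. Under the same hypotheses, we also address their open question of how to find the best assumption when the optimal plan is not supported.

We know of no earlier extension of their theorem to this setting, but several lines of work are related. Hansen, Miltersen and Sørensen [HMS07] compute pure maximin strategies in linear time in perfect-recall games without chance. Li, Zanuttini and Ventos [LZV25] classify the complexity of pure maximin play, including play against a restricted set of opponent strategies. There the restriction is part of the input, whereas we have to choose it. Guarino and Ziegler [GZ22] study maximin replies to sets of opponent actions as a basis for rationalizability. Our examples, and one tail estimate, adapt the equal-revenue distribution of auction theory (see, e.g., [HR09]). We also use two standard devices: prescribing a path while punishing departures from it, and splitting a tree at a centroid.

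Section 2 sets up the model and gives an example in which a factor close to $k$ is lost. Section 3 proves the main theorem. Section 4 deals with computing the best assumption. The notion of support resolves ties in the designer's favor, so in Section 5 we turn to agents who replan during execution and may resolve ties in any way.

## 2 The framework

We use the model of [FK94]. A planning problem is a finite game tree with $N$ nodes, played by the agent ("he") and nature ("she"). Each leaf $z$ has a utility $U(z)$. A *plan* $\pi$ selects an action at each information set of the agent, and a *behavior* $\beta$ does the same for nature. Together they determine a play, whose utility is $U(\pi,\beta)$. Nature's choices are drawn independently with given positive probabilities, which defines the expected utility $EU(\pi)$.

An *assumption* is a nonempty set $\mathcal A$ of behaviors. It is *local* if it restricts each of nature's choices separately. It *supports* the plans that maximize the perceived utility
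$$PU(\pi\mid\mathcal A)=\min_{\beta\in\mathcal A}U(\pi,\beta).$$
We write $\mathrm{OPT}$ for the maximum expected utility of a plan, and $\mathrm{SUP}$ for the maximum over plans supported by some assumption.

All our results concern problems that satisfy three conditions.

- The agent has *perfect recall*: all nodes of an information set are preceded by the same sequence of his information sets and actions.
- Nature has *perfect information*: her information sets are singletons.
- Utilities are nonnegative. For general utilities, the bounds apply after subtracting the lowest one.

The *width* of a problem is the largest number of nodes in an information set of the agent. We take the root to belong to the agent, adding a node with one action if necessary.

**Example 2.1:** Fix $k\ge1$ and $\lambda>1$. Nature selects a hidden state $j\in\{1,\dots,k\}$, with $\Pr(j\ge i)=\lambda^{1-i}$ for $1\le i\le k$. The agent may *go*, which pays $\lambda^j$. He may instead *bet* on some $i\in\{1,\dots,k\}$, which pays $\lambda^i+1$ if $j\ge i$ and $0$ otherwise.

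| | $j=1$ | $j=2$ | $j=3$ | $EU$ |
|---|---|---|---|---|
| go | 10 | 100 | 1000 | 28 |
| bet 1 | 11 | 11 | 11 | 11 |
| bet 2 | 0 | 101 | 101 | 10.1 |
| bet 3 | 0 | 0 | 1001 | 10.01 |

Table 1: Utilities in Example 2.1 for $k=3$ and $\lambda=10$

If $i$ is the least state that an assumption allows, then betting on $i$ looks strictly better than going. So going is never supported. Its expected utility is $k(\lambda-1)+1$, while that of each bet is at most $\lambda+1$. Hence this problem of width $k$ has $\mathrm{OPT}/\mathrm{SUP}\ge k(\lambda-1)/(\lambda+1)$, which tends to $k$ as $\lambda$ grows. ∎

The example also shows that the condition on nature cannot be dropped. If the agent moves first and nature then selects the state at a single information set, the table is unchanged but the width is one. On the other hand, as [FK94] observes, nature's information sets can always be split without changing any expected utility. The condition therefore concerns only the assumptions that the designer is allowed to express.

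We need some notation for the agent's view of the tree. A *position* is an agent node or a leaf. A *cell* is an information set of the agent or a singleton consisting of a leaf. By perfect recall, each cell other than the root follows a unique last information set and action, so the cells form a tree. Every play descends along one path of this tree. The cells whose preceding actions all agree with $\pi$ form a subtree $T_\pi$.

For a position $v$, let $\mathcal A_v$ be the local assumption that nature moves toward $v$ at every ancestor of $v$ that belongs to her. It leaves her unrestricted elsewhere. Put $p(v)=\Pr(\mathcal A_v)$.

For a nonempty subset $S$ of a cell $I$, let $g(S)$ be the highest utility that one plan guarantees when play starts anywhere in $S$ and nature is unrestricted. Only actions at and below $I$ matter here. We write $g(v)$ for $g(\{v\})$, so $g(z)=U(z)$ at a leaf. If $S_J$ denotes the descendants of $S$ in a cell $J$, then at an information set $I$,
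$$g(S)=\max_a\ \min\{g(S_J): J\text{ is a child of }I\text{ following action }a,\ S_J\ne\emptyset\}.\tag{1}$$
This holds because actions in different subtrees of cells can be chosen independently. As in [HMS07], the recursion computes $g(S)$, and a plan attaining it, in $O(N)$ steps. Our running times count arithmetic operations.

## 3 The existence of good assumptions

Under $\mathcal A_u$, the agent expects nature to lead him to $u$, and expects the worst if he leaves the path. He will certainly stay on it if $u$ offers a better guarantee than anything along the way. Accordingly, call a position $u$ a *record* if $g(u)>g(w)$ for every position $w$ that is a proper ancestor of $u$. The root is a record. On any path from the root, the last record attains the maximum of $g$.

**Lemma 3.1:** *If $u$ is a record, then $\mathcal A_u$ supports exactly the plans that take the actions leading to $u$ and guarantee $g(u)$ from $u$.*

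**Proof:** Suppose that a plan first leaves the path to $u$ at $w$. Nature is unrestricted after this, so the perceived utility of the plan is at most $g(w)<g(u)$. If a plan follows the path, its perceived utility is its worst case from $u$. The maximum of this is $g(u)$, since the actions leading to $u$ do not constrain those at and below its cell. ∎

Thus any record in $T_\pi$ lets us turn $\pi$ into a supported plan, at the price of giving up what $\pi$ achieves below the record's cell. The idea is to use a *lowest* such cell. Whatever is lost there is then recovered by at most $k-1$ other records.

**Theorem 3.2:** *In a problem of width at most $k$, for every plan $\pi$ there are $m\le k$ plans $\pi_1,\dots,\pi_m$, each supported by a local assumption, such that*
$$\max_i U(\pi_i,\beta)\ge U(\pi,\beta)\quad\text{for every behavior }\beta.\tag{2}$$
*Consequently $\mathrm{SUP}\ge\mathrm{OPT}/k$, and a plan with expected utility at least $\mathrm{OPT}/k$ can be found, with a supporting local assumption, in $O(N^2)$ time. For no $k$ can the fraction $1/k$ be increased.*

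**Proof:** For a record $u$ in $T_\pi$, let $\pi[u]$ follow a plan attaining $g(u)$ at and below the cell of $u$, and follow $\pi$ elsewhere. By Lemma 3.1, $\mathcal A_u$ supports $\pi[u]$.

Choose a cell $I$ of $T_\pi$ that contains a record, such that no cell of $T_\pi$ strictly below $I$ contains one. Write $I=\{v_1,\dots,v_m\}$, where $v_1$ is a record. Let $u_i$ be the last record on the path from the root to $v_i$, so that $u_1=v_1$. Set $\pi_i=\pi[u_i]$.

Fix $\beta$, and let $z$ be the leaf reached by $\pi$ and $\beta$. If the play avoids $I$, then $\pi_1$ produces the same play, because it differs from $\pi$ only at and below $I$. Otherwise the play passes through some $v_i$. It meets no record after $v_i$, so its last record is $u_i$. Since $\beta\in\mathcal A_{u_i}$,
$$U(\pi,\beta)=g(z)\le g(u_i)\le U(\pi_i,\beta).$$
This proves (2).

Utilities are nonnegative, so (2) gives $\sum_iEU(\pi_i)\ge EU(\pi)$. Taking $\pi$ optimal, some $\pi_i$ has expected utility at least $\mathrm{OPT}/k$. An optimal $\pi$ is found in linear time by backward induction on the cells, with weight $p(z)U(z)$ at each leaf $z$. Computing every $g(v)$ by (1) takes $O(N^2)$ time, and constructing and evaluating the $\pi_i$ takes $O(mN)$. Tightness follows from Example 2.1. ∎

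To recover [FK94, Theorem 3.2], let $k=1$ and let $\pi$ be optimal. Every behavior has positive probability, so (2) must hold with equality. The assumption that supports $\pi_1$ then supports $\pi$ itself.

## 4 Finding the best assumption

A particular problem may admit a much better assumption than Theorem 3.2 promises. The method suggested in [FK94] for finding the best one enumerates all plans, and takes time exponential in $N$. We show that the exponential can be confined to the width.

Given $\pi$ and a number $t$, call a node *live* if it lies on the path to a leaf of $T_\pi$ with utility at least $t$. Let $L_I$ be the set of live positions in a cell $I$. The following criterion builds on the idea, from Algorithm FindAssump of [FK94], of assuming away the worst outcomes of the desired plan.

**Lemma 4.1:** *A plan $\pi$ is supported iff $T_\pi$ has a leaf $z$ such that, for $t=U(z)$, every information set $I$ of the agent on the path to $z$ has $g(L_I)\le t$. In that case, $\pi$ is supported by the local assumption that nature moves from live nodes only to live nodes.*

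**Proof:** Suppose that $z$ exists. Under the stated assumption, $\pi$ has perceived utility $t$. Any plan that takes the actions leading to $z$ has perceived utility at most $t$. Any other plan first departs from these actions at some information set $I$. By perfect recall, nature can lead this plan to each position of $L_I$. After the departure no node is live, so she is unrestricted. The perceived utility is therefore at most $g(L_I)\le t$.

Conversely, let $\mathcal A$ support $\pi$, and put $t=PU(\pi\mid\mathcal A)$. Call an information set $I$ *improvable* if $L_I\neq\emptyset$ and $g(L_I)>t$. Suppose that every leaf of $T_\pi$ with utility $t$ lies below an improvable set. Obtain $\pi'$ from $\pi$ by switching, at and below each highest improvable set $I$, to a plan attaining $g(L_I)$.

For $\beta\in\mathcal A$, the play of $\pi$ and $\beta$ consists of live nodes. If it meets an improvable set, then $U(\pi',\beta)>t$. If it does not, then $\pi'$ produces the same play, whose utility is at least $t$ and different from $t$. So $PU(\pi'\mid\mathcal A)>t$, a contradiction. ∎

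**Theorem 4.2:** *In a problem of width at most $k$, a supported plan with expected utility $\mathrm{SUP}$, and a local assumption supporting it, can be computed with $O(4^kN^2)$ operations on numbers and $k$-bit words.*

**Proof:** First tabulate $g$ on all nonempty subsets of all cells, using (1) from the bottom up. This takes $O(k2^kN)$ operations. Then, for each leaf $z$, put $t=U(z)$ and find the best plan that satisfies Lemma 4.1 with this leaf, as follows.

For $S\subseteq I$, consider the choices of actions at and below $I$ that give $L_I=S$, and that, at each information set $J$ at or below $I$ on the path to $z$, move toward $z$ and give $g(L_J)\le t$. Let $D(I,S)$ be the maximum, over these choices, of $\sum_yp(y)U(y)$, summed over the leaves $y$ that they can reach from $I$. If there is no such choice, let $D(I,S)=-\infty$.

At a leaf $y$, the only finite entry is $p(y)U(y)$. It occurs at $S=\{y\}$ if $U(y)\ge t$, and at $S=\emptyset$ otherwise. At an information set $I$, fix an action. The values of the child cells following that action add up, and $L_I$ consists of the ancestors in $I$ of their live positions. We can therefore merge the children's tables one at a time, keeping the best sum for each set of ancestors, at a cost of $O(4^k)$ per child. We then maximize over actions. If $I$ is on the path to $z$, we allow only the action toward $z$ and discard the sets with $g(S)>t$.

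Each $z$ takes $O(4^kN)$ operations. By Lemma 4.1, the largest entry at the root, over all $z$, is $\mathrm{SUP}$. Tracing back gives the plan, and the lemma gives the assumption. ∎

When the width is unbounded, Theorem 3.2 still approximates $\mathrm{SUP}$ within a factor of $k$ in polynomial time. Unless $\mathrm P=\mathrm{NP}$, even the leading constant of this factor cannot be improved.

**Theorem 4.3:** *Fix a rational $0<\delta<1$, and let $k$ denote the width of the input problem. It is NP-hard to distinguish problems with $\mathrm{OPT}=\mathrm{SUP}$ from problems with $\mathrm{OPT}>\max\{1,k-k^\delta\}\cdot\mathrm{SUP}$. Hence it is NP-hard to find a supported plan within this factor of $\mathrm{SUP}$.*

**Proof:** We reduce from 3SAT. By adding clauses $x\vee x\vee\neg x$ or $x\vee\neg x\vee\neg x$, arrange that each variable has equally many positive and negative occurrences. Let $m$ be the resulting number of clauses, and put $n=\lceil(3m)^{1/\delta}\rceil$ and $\lambda=2n$.

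With probability $1/2$, nature selects one of $n$ states as in Example 2.1. Otherwise she selects a uniformly random clause. The agent observes nothing, and has the following actions.

- *Go* pays $\lambda^j$ in state $j$. In a clause, nature next selects one of the three occurrences uniformly. The agent sees only its variable and assigns it a truth value. He receives $2$ if the literal is true and $0$ otherwise.
- *Bet $i$*, for $1\le i\le n$, pays $\lambda^i+1$ in states $j\ge i$, and $0$ in all other states and all clauses.
- *Stay* always pays $1$.
- *Doubt $c$*, for a clause $c$, pays $0$ in $c$, and $3$ in all other clauses and all states.

The problem has polynomial size, perfect recall, and width $k=n+m$. A plan that goes specifies a truth assignment. All such plans have the same expected utility, because occurrences are balanced, and it is at least $n(\lambda-1)/2$. Every other plan has expected utility at most $(\lambda+1)/2$. So the plans that go are exactly the optimal ones.

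Suppose that the assignment satisfies the formula. Assume that nature selects a clause and, after *go*, a literal that this assignment makes true. The plan has perceived utility $2$, and no plan has more. Thus $\mathrm{SUP}=\mathrm{OPT}$.

Suppose instead that the assignment falsifies a clause $c$, and consider the plan's perceived utility under any assumption. If it is $0$, *stay* looks better. If it is $2$, the assumption excludes $c$, and *doubt $c$* looks better. If it is $\lambda^i$, the assumption allows only states $j\ge i$, and *bet $i$* looks better. So the plan is not supported. For an unsatisfiable formula, therefore,
$$\frac{\mathrm{OPT}}{\mathrm{SUP}}\ge\frac{n(\lambda-1)}{\lambda+1}>n-1=k-(m+1)\ge\max\{1,k-k^\delta\}.$$
The last claim of the theorem follows because $\mathrm{OPT}$ is computable in polynomial time. ∎

This is consistent with the quadratic test of [FK94, Theorem 3.1], which examines one given optimal plan. The problems constructed here have exponentially many.

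## 5 Revising assumptions during execution

A supported plan need not be the only one that the agent finds best. In particular, he is indifferent about what to do in situations that he has assumed away. Practical systems handle such situations by monitoring execution and replanning [FHN72]. We now ask what can be guaranteed for an agent of this kind, however he breaks ties.

A position $v$ is *possible* under $\mathcal A$ if $\mathcal A\cap\mathcal A_v\ne\emptyset$, and a cell is possible if one of its positions is. An assumption *fits* a cell $I$ if it is contained in $\bigcup_{v\in I}\mathcal A_v$. When the agent *plans at $I$*, the designer gives him an assumption that fits $I$, and he adopts any plan of maximum perceived utility among those with $I\in T_\pi$. The designer's rule may depend only on what the agent has observed and done.

The agent always plans at the root. Under *free revision*, the designer may have him plan again at any information set. Under *monitoring*, he plans again exactly when he enters an information set that is impossible under his current assumption. A rule *guarantees* $x$ if it yields expected utility at least $x$ for every way of breaking ties.

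Fix an optimal plan $\pi^*$ and write $T=T_{\pi^*}$. The *weight* $W(X)$ of a cell or position $X$ of $T$ is the sum of $p(z)U(z)$ over the leaves $z$ of $T$ at or below $X$. The root has weight $\mathrm{OPT}$.

**Theorem 5.1:** *Under free revision, every problem of width at most $k$ has a rule that guarantees $\mathrm{OPT}/k$. For no $k$ can this fraction be increased.*

**Proof:** Call a cell $I$ of $T$ *safe* if $p(v)g(v)\ge W(I)/k$ for some $v\in I$. Leaves are safe.

At a cell $I$ that is not safe, some $v\in I$ has $W(v)\ge W(I)/k>p(v)g(v)$. Hence some leaf $z$ of $T$ below $v$ has $U(z)>g(v)$. Give the agent $\mathcal A_z$. Then $\pi^*$ has perceived utility $U(z)$, while a plan with a different action at $I$ has at most $g(v)$. So he takes the action of $\pi^*$.

At the first safe cell $I$, give him $\mathcal A_v$ for a position $v$ witnessing safety, and make no further revisions. (At a leaf, nothing needs to be done.) The plays through $I$ contribute at least $p(v)g(v)\ge W(I)/k$. The weights of the first safe cells sum to $\mathrm{OPT}$, which proves the guarantee. In Example 2.1 the agent never goes, which proves tightness. ∎

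This rule may withdraw an assumption that has not been refuted. Under monitoring that is not allowed, and the losses do accumulate, although slowly.

**Theorem 5.2:** *Under monitoring, every problem of width at most $k$ has a rule that guarantees*
$$\frac{\mathrm{OPT}}{40\,k\,\lceil\sqrt{\ln N}\,\rceil}.$$

**Proof:** All cells and positions in this proof belong to $T$. Put
$$P=\lceil\sqrt{\ln N}\,\rceil,\qquad\epsilon=\frac1{20P},\qquad\eta=e^{1-1/\epsilon}.$$

For a cell $J$, let $R(J)$ be the maximum of $\Pr(\mathcal A)\,PU(\pi\mid\mathcal A)$ over assumptions $\mathcal A$ that fit $J$ and plans with $J\in T_\pi$. If the agent plans at $J$ with a maximizing assumption, the plays through $J$ contribute at least $R(J)$, since a true assumption is never refuted. By definition, $R(J)\le R(I)$ when $J$ is below $I$. Call $J$ *poor* if $R(J)<\epsilon W(J)/k$. A leaf has $R=W$, so it is not poor.

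Define *$I$-records* like records, but for paths that start in $I$. Lemma 3.1 holds, with the same proof, for $I$-records and an agent who plans at $I$. A cell at or below $I$ is *$I$-final* if no $I$-record lies strictly below it.

*The weight of a final cell.* Let $I$ and $K$ be poor, with $K$ at or below $I$, and let $J$ be an $I$-final cell at or below $K$. We claim that
$$W(J)\le\epsilon\,W(K)\left(1+\ln\frac{W(I)}{W(K)}\right).\tag{3}$$
Put $r=\epsilon W(K)/k$ and $s=\epsilon W(I)/k$. Then $0<r\le s$, $R(J)\le r$ and $R(I)\le s$. Fix $v\in J$, and let $u$ be the last $I$-record on the path to $v$. Every leaf below $v$ has utility at most $g(u)$, and $p(v)g(u)\le p(u)g(u)\le R(I)\le s$.

For $t>0$, consider the event that $\pi^*$ passes through $v$ and earns at least $t$. If nonempty, this event is an assumption that fits $J$, so its probability is at most $r/t$. Therefore
$$W(v)\le\int_0^{s/p(v)}\min\{p(v),r/t\}\,dt=r\left(1+\ln\frac sr\right).$$
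Summing over $v\in J$ proves (3). If $K$ itself is $I$-final, then (3) with $J=K$ gives $W(K)\le\eta W(I)$. Consequently, if $W(K)>\eta W(I)$, some $I$-record lies strictly below $K$.

*The rule.* We define *planning cells* recursively, beginning with the root. At a planning cell $I$ that is not poor, we collect $R(I)\ge\epsilon W(I)/k$ as described above, and the recursion ends. Any later assumptions are arbitrary. At a leaf, this amount is received without planning.

Poor planning cells are grouped into *phases*. Suppose that a phase starts at $I_0$. Its *targets* are the lowest cells among the poor cells at or below $I_0$ with weight greater than $\eta W(I_0)$. There is at least one target, and no target is below another. We say that a cell *holds* the targets at or below it.

Let $I$ be a poor planning cell of this phase that holds $m\ge1$ targets. Let $C$ be the lowest cell at or below $I$ that holds more than $m/2$ targets, and let $K$ be the lightest target held by $C$. Then
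$$\eta W(I)\le\eta W(I_0)<W(K)\le\min\{1,2/m\}\,W(I).\tag{4}$$
So there is an $I$-record strictly below $K$. Choose one, $u$, whose cell $J$ is $I$-final. Give the agent $\mathcal A_u$, and write off the weight $W(J)$. Assumptions needed below $J$ are arbitrary.

By Lemma 3.1, the agent follows $\pi^*$ along the path of cells from $I$ until he reaches $J$. If the play leaves this path earlier, it enters a cell that is impossible under $\mathcal A_u$. These off-path children are the new planning cells. Together with $J$, they partition the leaves below $I$. Each is either incomparable with $C$ or strictly below it, so each holds at most $m/2$ targets.

A new planning cell that is poor and holds a target stays in the phase. One that is poor and holds no target has weight at most $\eta W(I_0)$, and it starts a phase of the next *generation*. A poor root starts generation $0$.

*The total loss.* The function $\phi(x)=x(1+\ln(1/x))$ is increasing on $(0,1]$. By (3) and (4), a planning cell $I$ with $2^j\le m<2^{j+1}$ writes off at most $\epsilon W(I)\,\phi(\min\{1,2^{1-j}\})$. Within a phase, planning cells with the same $j$ are incomparable, so their weights sum to at most $W(I_0)$. The phase therefore writes off at most
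$$\epsilon W(I_0)\Bigl(1+\sum_{i\ge0}2^{-i}(1+i\ln2)\Bigr)=(3+2\ln2)\,\epsilon W(I_0)\le5\epsilon W(I_0).$$

Phases of one generation start at incomparable cells. Hence generations $0,\dots,P-1$ write off at most $5\epsilon P\cdot\mathrm{OPT}=\mathrm{OPT}/4$. Generation $P$ starts at no more than $N$ cells, each of weight at most $\eta^P\mathrm{OPT}\le N^{-19}\mathrm{OPT}$. Their total weight is also at most $\mathrm{OPT}/4$. The remaining weight, at least $\mathrm{OPT}/2$, belongs to planning cells that are not poor. These yield at least $\epsilon\,\mathrm{OPT}/(2k)$. ∎

The dependence on both $k$ and $N$ is necessary. In the following construction, the agent gives up a prize at each of $n$ nested levels, and the tree has $2^{O(n^2)}$ nodes.

**Theorem 5.3:** *There is an absolute constant $c$ with the following property. For every $k\ge2$, there are problems of width at most $k$, with $\mathrm{OPT}>0$ and $N$ arbitrarily large, in which no rule under monitoring guarantees more than $c\cdot\mathrm{OPT}/(k\sqrt{\ln N})$.*

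**Proof:** Let $h=\lfloor k/2\rfloor$, $n\ge k$ and $m=2^n$. Nature first selects a *type* $j\in\{1,\dots,h\}$ with probability $qm^{-j}$, where $q$ is a normalizing constant. The agent never observes the type. He then plays the game $\Gamma_n$, defined recursively. The game $\Gamma_0$ pays $0$. For $\ell\ge1$, the game $\Gamma_\ell$ is as follows, with guesses $i$ ranging over $\{1,\dots,h\}$.

- At the entrance, the agent may *quit* with a guess $i$. This pays $2^{1-\ell}m^i$ if $j\ge i$, and $0$ otherwise. He may instead proceed to the first of $m$ gates.
- On his arrival at gate $x$, nature secretly makes it open with probability $1/(2m-x+1)$, and closed otherwise. He may then stop or pass.
- *Stopping* with a guess $i$ pays $m^i$ if $j>i$, or if $j=i$ and the gate is open. Otherwise it pays $0$.
- *Passing* an open gate leads to a fresh copy of $\Gamma_{\ell-1}$. Passing a closed gate leads to the next gate or, after gate $m$, to a *prize* leaf paying $2^{-\ell}m^j$.

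The agent knows the whole history apart from the type and the status of the current gate. So he has perfect recall, and the width is $2h\le k$. No leaf of type $j$ pays more than $m^j$. There are $O(m^n)$ gates, each accounting for $O(h^2)$ nodes, so $\ln N=O(n^2)$ with an absolute constant.

In any copy, an agent who always proceeds and passes leaves through each gate with probability $1/(2m)$, and reaches the prize with probability $1/2$. His expected utility in $\Gamma_\ell$ satisfies $E_0=0$ and $E_\ell=E_{\ell-1}/2+2^{-\ell-1}qh$. Thus
$$\mathrm{OPT}\ge E_n=\frac{nqh}{2m}.$$

We now specify how ties are broken. Under any assumption, the perceived utility of $\pi$ is the least utility of a possible leaf of $T_\pi$. The agent can therefore plan by backward induction on the possible cells, maximizing over actions the minimum over possible children. Let him do so, and let him stop whenever some stopping action is a maximizer.

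Suppose that he proceeds from the entrance of a copy of $\Gamma_\ell$. We claim that his current plan stops at some gate $x$, and that gates $1,\dots,x$ are all possible, so he does not replan at any of them. Let $j$ be the least type possible at the entrance.

If the prize of type $j$ is possible, then all gates are possible. Passing all of them is worth at most $2^{-\ell}m^j$ from the entrance, which is less than quitting with guess $j$. So his plan stops at some gate.

Otherwise, consider the last gate of this copy at which type $j$ is possible. All earlier gates are possible too. At this gate the closed node of type $j$ is impossible, since it would make type $j$ possible at the next gate or at the prize. So stopping with guess $j$ is worth $m^j$, and nothing is worth more. He stops there if he has not stopped earlier. This proves the claim.

Let $F_\ell$ be the supremum of his expected utility, conditional on reaching a copy of $\Gamma_\ell$, over all rules and all assumptions held on arrival. Reaching a copy is independent of the type. Quitting with guess $i$ thus yields
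$$2^{1-\ell}m^i\sum_{j\ge i}qm^{-j}\le2^{2-\ell}q.$$
If he proceeds, he enters a copy of $\Gamma_{\ell-1}$ with probability at most $1/2$, and otherwise stops at gate $x$ with some guess $i$. The stop contributes at most
$$m^i\Bigl(\frac{qm^{-i}}{2m}+\sum_{j>i}qm^{-j}\Bigr)\le\frac{3q}m.$$
Hence $F_0=0$ and $F_\ell\le\max\{2^{2-\ell}q,\ F_{\ell-1}/2+3q/m\}$. By induction, $F_\ell\le2^{2-\ell}q+6q/m$. It follows that $F_n\le10q/m\le20\,\mathrm{OPT}/(nh)$. Since $h\ge k/3$ and $n=\Omega(\sqrt{\ln N})$, the theorem follows. ∎

## 6 Conclusions

For an agent with perfect recall, a perfectly informed nature and nonnegative utilities, the worst-case loss factor of qualitative planning under the best assumption is exactly the width. The perfect-information theorem of Friedman and Koller is the case of width one. The width also governs the difficulty of finding the best assumption. With adversarial tie-breaking, the same factor can be attained if the designer may revise assumptions freely. Waiting until they are refuted costs a further factor of order $\sqrt{\log N}$ in the worst case, already at width two.

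These results concern explicit trees, and the width counts histories that the agent confuses. In a compactly described domain, many histories can lead to the same state of the world, so the width may be much larger than the number of hidden states. It would be useful to have corresponding bounds for assumptions that refer only to the current state. We also leave open the exact additive loss at each width when utilities lie in $[0,1]$.
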